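# A SHORT PROOF OF THE DENSITY OF PIECEWISE SUM-OF-SQUARES POLYNOMIAL SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the density theorem of Papp and Alizadeh. The theorem concerns tensor product splines of fixed degree on the unit cube whose rescaled pieces lie in a fixed cone of nonnegative polynomials. If the constant one is an interior point of the cone and the mesh size tends to zero, such splines approximate every nonnegative continuous function uniformly. In the new proof, membership in the cone follows from a single inequality in the maximum norm, and the only approximation result quoted is the Weierstrass theorem. Weighted-sum-of-squares cones and polyhedral cones are treated together, and the original nestedness assumption on the subdivisions is not needed.

## 1. Introduction

Nonnegative splines are natural estimators of arrival rates and probability densities. Since nonnegativity of a multivariate polynomial is hard to decide, it is usually replaced by a tractable sufficient condition on each piece. Nonnegative Bernstein coefficients are one such condition, also used in finite element methods [7]; a weighted-sum-of-squares representation is another. One then has to know that the restricted splines can still approximate every nonnegative continuous function.

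Papp and Alizadeh [8, Theorems 5 and 6] proved that they can, provided that the cone of admissible pieces has the constant one in its interior and the subdivisions are asymptotically nested with mesh size tending to zero. Their article [9] develops the approach for other shape constraints. Subdivision has also been used to certify the positivity of a single polynomial without raising its degree: [4] does so in the Bernstein basis, and [1] with sums of squares.

This note gives a simpler proof of the theorems of [8]. Compared with the original argument, (1) it involves no expansion in a basis and no estimates of coefficients, (2) it does not refine a previously chosen spline, so nestedness plays no role, (3) it needs no reduction of the sum-of-squares case to the polyhedral one, and (4) it quotes no theorem on spline approximation.

Section 2 contains the definitions, the statement and the complete proof. Section 3 compares the proof with earlier arguments and identifies the ideas taken from them.

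## 2. Splines with pieces in a polynomial cone

### 2.1. Terminology and notation

Let $\Delta=[0,1]^d$, and let $\|\cdot\|$ be the maximum norm of functions on $\Delta$. Convergence and density refer to this norm. Fix a multi-degree $\mathbf m=(m_1,\dots,m_d)$ with every $m_j\ge1$, and let $\Pi_{\mathbf m}$ be the space of polynomials of degree at most $m_j$ in the $j$th variable.

A *subdivision* $\mathbf A$ consists of knots $0=a_{j,0}<\dots<a_{j,\ell_j}=1$ on each axis $j$. The knots cut $\Delta$ into closed boxes, and the *mesh size* $|\mathbf A|$ is the greatest side length of a box. For $d=1$, the spline space $\mathcal S_m(\mathbf A)$ consists of the $C^{m-1}$ functions that are polynomials of degree at most $m$ between consecutive knots. In general, the *tensor product spline* space $\mathcal S_{\mathbf m}(\mathbf A)$ is spanned by the products $v_1(x_1)\cdots v_d(x_d)$, where $v_j$ is a univariate spline of degree $m_j$ on the knots of axis $j$.

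The *scaled piece* of $s\in\mathcal S_{\mathbf m}(\mathbf A)$ on a box $Q=\prod_j[b_j,b_j+h_j]$ of $\mathbf A$ is the polynomial $s^Q\in\Pi_{\mathbf m}$ given by

$$s^Q(\mathbf x)=s(b_1+h_1x_1,\dots,b_d+h_dx_d),\qquad \mathbf x\in\Delta .$$

Thus $s^Q$ takes the same values on $\Delta$ as $s$ does on $Q$. A *cone* is a set closed under multiplication by positive scalars. For a cone $K\subseteq\Pi_{\mathbf m}$, put

$$\mathcal P(K,\mathbf A)=\{s\in\mathcal S_{\mathbf m}(\mathbf A)\mid s^Q\in K\text{ for every box }Q\text{ of }\mathbf A\}.$$

Interiors are taken in $\Pi_{\mathbf m}$. All norms on this finite-dimensional space are equivalent, so $1\in\operatorname{int}K$ means that for some $r>0$,

$$p\in\Pi_{\mathbf m},\quad \|p-1\|<r\quad\Longrightarrow\quad p\in K. \tag{1}$$

### 2.2. The approximation power of the spline cones

Two kinds of cones in $\Pi_{\mathbf m}$ are considered in [8]. A *weighted-sum-of-squares* (WSOS) cone consists of the polynomials $\sum_k w_k\sum_l p_{k,l}^2$. Here the $w_k$ are finitely many fixed polynomials nonnegative on $\Delta$, and $p_{k,l}$ ranges over a fixed linear space of polynomials $V_k$. The *polyhedral* cone $\operatorname{cone}(U)$ consists of the nonnegative combinations of a basis $U$ of $\Pi_{\mathbf m}$ whose members are nonnegative on $\Delta$.

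A sequence of subdivisions is called *asymptotically nested* in [8] if every term belongs to an infinite subsequence of successive refinements.

**Theorem 1** (Papp and Alizadeh [8, Theorems 5 and 6])**.** *Let $K\subseteq\Pi_{\mathbf m}$ be a WSOS cone or a cone $\operatorname{cone}(U)$ as above, with $1\in\operatorname{int}K$. If the subdivisions $\mathbf A_1,\mathbf A_2,\dots$ are asymptotically nested and $|\mathbf A_i|\to0$, then $\bigcup_i\mathcal P(K,\mathbf A_i)$ is a dense subcone of the nonnegative continuous functions on $\Delta$.*

The union is a cone because $K$ is one. Its members are continuous, and they are nonnegative because the members of $K$ are nonnegative on $\Delta$. Only density needs proof, and it is contained in the following stronger statement.

**Theorem 2.** *Let $K\subseteq\Pi_{\mathbf m}$ be any cone with $1\in\operatorname{int}K$, and let $\mathbf A_1,\mathbf A_2,\dots$ be any subdivisions with $|\mathbf A_i|\to0$. Let $f\ge0$ be continuous on $\Delta$, and let $\varepsilon>0$. Then for all sufficiently large $i$ there is an $s_i\in\mathcal P(K,\mathbf A_i)$ with $\|s_i-f\|<\varepsilon$.*

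The proof uses the Weierstrass theorem: every continuous function on $\Delta$ is a uniform limit of polynomials, of unrestricted degree.

*Proof.* First, every polynomial $g$, of any degree, is the limit of a sequence $s_i\in\mathcal S_{\mathbf m}(\mathbf A_i)$. For $d=1$ use induction on $m$. If $m=1$, interpolate $g$ linearly between the knots. If $m>1$, take $t_i\in\mathcal S_{m-1}(\mathbf A_i)$ converging to $g'$, and put $s_i(x)=g(0)+\int_0^x t_i$. Then $s_i\in\mathcal S_m(\mathbf A_i)$ and $\|s_i-g\|\le\|t_i-g'\|\to0$. For $d>1$, write $g$ as a finite sum of products $g_1(x_1)\cdots g_d(x_d)$ of univariate polynomials and approximate each factor. Finite sums and products preserve uniform convergence of bounded functions.

Now apply the Weierstrass theorem to $f+\varepsilon/2$ to get a polynomial $g$ with $f<g<f+\varepsilon$ on $\Delta$, and take $s_i\to g$ as above. Since $\|g-f\|<\varepsilon$, we have $\|s_i-f\|<\varepsilon$ for large $i$.

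Let $\mu=\min_\Delta g>0$, and let $L$ be a Lipschitz constant of $g$ on $\Delta$ for the $\ell^\infty$ distance. If $Q$ is a box of $\mathbf A_i$ and $c\ge\mu$ is the value of $g$ at any point of $Q$, then

$$\Big\|\frac{s_i^Q}{c}-1\Big\|=\frac{\max_Q|s_i-c|}{c}\le\frac{\|s_i-g\|+L|\mathbf A_i|}{\mu}. \tag{2}$$

The right-hand side does not depend on $Q$ and tends to zero. Once it is below $r$, (1) gives $s_i^Q/c\in K$, hence $s_i^Q\in K$, for every $Q$. That is, $s_i\in\mathcal P(K,\mathbf A_i)$. □

**Example 3** (Non-nested subdivisions). Let $U$ be the tensor product Bernstein basis. Every coefficient of the constant one in this basis equals $1$, so $1\in\operatorname{int}\operatorname{cone}(U)$, as observed in [8]. Let $\mathbf A_i$ divide each axis into $q_i$ equal parts, where $q_i$ is the $i$th prime. None of these subdivisions refines another, so the sequence is not asymptotically nested. Theorem 2 still applies.

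The splines above have the smoothness given by simple knots. Requiring less smoothness only enlarges $\mathcal P(K,\mathbf A)$, so Theorem 2 remains true. It also holds if degrees $m_j=0$ are admitted: start the induction with step functions, and take the supremum in (2) over the interior of $Q$.

## 3. Comparison with earlier arguments

The proof in [8] has four stages.

1. A positive polynomial in $\Pi_{\mathbf m}$ is rescaled to each box, expanded in monomials, and converted to the basis $U$. Estimates of the coefficients give constants $C_i\to0$ whose addition puts the polynomial in the spline cone.
2. The argument is repeated for a fixed positive spline. This function has to remain a spline on the later subdivisions, which is the purpose of nestedness.
3. The density of tensor product splines is quoted from [10, Theorem 13.21].
4. The WSOS case is derived by choosing a suitable basis $U$ inside the WSOS cone.

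Inequality (2) replaces stages 1, 2 and 4, and the first paragraph of the proof above replaces the citation in stage 3. The saving comes from measuring a piece by its values, which rescaling leaves unchanged. No control of the coefficients or derivatives of $s_i$ is needed, so the spline may change with the subdivision. In fact, (2) shows that *every* sequence $s_i\in\mathcal S_{\mathbf m}(\mathbf A_i)$ converging to the positive polynomial $g$ eventually satisfies the cone constraints, without any correction.

The underlying observation, that a positive function is close to a positive constant on a small box, is taken from [8]. Related localization arguments give the certificates of [1] and [4]. Equivalence of norms on a reference cell is a standard device of finite element analysis [5]. The first paragraph of the proof is classical and is included for completeness. Much sharper univariate estimates were proved by de Boor [2], and passing from approximations of $g'$ to approximations of $g$ is a familiar step in that theory; see [3, Chapter XII].

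For the Bernstein cone another route is available. Schoenberg's variation diminishing approximation of a nonnegative function has nonnegative B-spline coefficients [3], and such splines have nonnegative Bernstein coefficients on each box [8, Theorem 8]. This route needs the theory of B-splines. By itself it covers only cones that contain the Bernstein cone, whereas the cone in Theorem 1 may be arbitrarily narrow around the positive constants.

## 4. Conclusion

For a fixed cone with the constant one in its interior, and subdivisions with mesh size tending to zero, the density theorem follows from the Weierstrass theorem, repeated integration and inequality (2). The proof uses neither a description of the cone nor any relation between successive subdivisions.

The note concerns density only. It does not treat the separate remark in [8] on the necessity of the interior condition. Nor does it treat the order of approximation, a question raised in [7] for finite elements with nonnegative Bernstein coefficients.

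## References

1. Amir Ali Ahmadi, Sanjeeb Dash, Yixuan Hua, and Bartolomeo Stellato, *Disjunctive sum of squares*, preprint, 2026, arXiv:2605.28674.
2. Carl de Boor, *On uniform approximation by splines*, Journal of Approximation Theory **1** (1968), 219–235.
3. Carl de Boor, *A practical guide to splines*, revised ed., Applied Mathematical Sciences, vol. 27, Springer, New York, 2001.
4. Fatima Boudaoud, Fabrizio Caruso, and Marie-Françoise Roy, *Certificates of positivity in the Bernstein basis*, Discrete & Computational Geometry **39** (2008), 639–655.
5. Philippe G. Ciarlet, *The finite element method for elliptic problems*, North-Holland, Amsterdam, 1978.
6. Walter Rudin, *Principles of mathematical analysis*, third ed., McGraw-Hill, New York, 1976. (Theorem 7.32 contains the Weierstrass theorem on $\Delta$.)
7. Robert C. Kirby and Daniel Shapero, *High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities*, 2024, arXiv:2311.05880.
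8. Dávid Papp and Farid Alizadeh, *Multivariate arrival rate estimation by sum-of-squares polynomial splines and decomposition*, manuscript, May 9, 2011.
9. Dávid Papp and Farid Alizadeh, *Shape-constrained estimation using nonnegative splines*, Journal of Computational and Graphical Statistics **23** (2014), 211–231.
10. Larry L. Schumaker, *Spline functions: Basic theory*, Wiley-Interscience, New York, 1981.
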